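# Warm Starts Induce Feature Learning in Bilevel Least Squares at Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization guarantees for bilevel optimization with wide networks rely on the Neural Tangent Kernel (NTK) regime, in which features are fixed. El Khoury, Pauwels, Vaiter and Arbel asked whether the bilevel structure can induce feature learning in a network that would otherwise remain in this regime. We prove that it can. We consider a two-layer inner network of width $m$ in the NTK scaling, trained by gradient flow and *warm-started* between stochastic outer steps. Every inner run is lazy as $m\to\infty$. Over $\Theta(m)$ outer iterations, however, the neurons follow an explicit deterministic flow generated by Lie brackets of the per-sample gradients. We solve this flow on an instrumental variable problem with a noisy XOR first stage in dimension $p$. With $n=p^\alpha$ inner samples, for any $\alpha\in(1,2)$, the method first memorizes the data and settles at a wrong outer variable. At an explicit iteration proportional to $m\ln(p^2/n)$, it abruptly learns the hidden feature and reaches the bilevel solution. With cold starts or exact hypergradients this transition does not occur, and every fixed kernel needs $\Omega(p^2)$ samples to learn the inner solution.

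## 1 Introduction

In bilevel optimization, an outer variable is evaluated through the solution of an inner learning problem. When the inner model is an overparameterized network, the training algorithm chooses one of many interpolating solutions. This choice determines the hypergradient and therefore the outer solution [2, 3].

El Khoury et al. [1] analyze this situation for squared losses. They retrain a wide network from its initialization at every outer step, show that it behaves like a kernel estimator, and derive stationarity bounds. Their experiments beyond the NTK regime use warm starts and suggest that the bilevel structure promotes feature learning. They ask whether it can do so even when a single network would remain lazy, and whether it can then outperform the NTK. They leave the theory open and suggest a connection with grokking.

Standard NTK reasoning points to a negative answer. For a linearized network trained to convergence, warm and cold starts give the same predictor. The true network differs from its linearization by $O(1/m)$ in each run. We show that under outer mini-batch noise these differences have a nonzero mean, so they accumulate.

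**Contributions.**

- **(i) An infinite-width limit with moving features.** We identify the limit of the warm-started algorithm on the scale of $m$ outer iterations, for any smooth activation (Theorem 2.2).
- **(ii) When the NTK regime ends.** It persists for $o(m)$ iterations, for cold starts, and for exact hypergradients (Corollary 2.3). For tanh, sigmoid and SiLU networks with a scalar linear outer model, it ends after $\Theta(m)$ iterations except in two explicit degenerate cases (Proposition 2.4).
- **(iii) Grokking and a sample complexity separation.** For a fully connected network with both layers trained, we prove a sharp transition from memorization to the bilevel solution, at sample sizes where all kernels fail (Theorem 3.1 and Proposition 3.2). No weight decay, injected label noise or layerwise schedule is used.

## 2 Warm-started bilevel optimization with squared losses

### 2.1 Problem formulation

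Let $\Omega\subset\mathbb R^d$ be compact and convex. Let $(x,y,z)$ be random, with $x$ in a compact set $\mathcal X\subset\mathbb R^p$. As in [1], the problem is

$$\min_{\omega\in\Omega}\ \mathcal F(\omega):=\tfrac12\mathbb E\,|h^\star_\omega(x)-y|^2,\qquad h^\star_\omega(x)=\mathbb E[g_\omega(z)\mid x].$$

Its hypergradient is $\nabla\mathcal F(\omega)=\mathbb E[\partial_\omega g_\omega(z)(h^\star_\omega-b^\star)(x)]$, where $b^\star(x)=\mathbb E[y\mid x]$.

We fix an estimator $\hat b$ of $b^\star$ and an inner sample $\mathcal D_{in}=\{(x_a,z_a)\}_{a=1}^n$. We equip $\mathbb R^n$ with $\langle c,c'\rangle=\frac1n\sum_ac_ac'_a$ and set $Y_\omega=(g_\omega(z_a))_a$. The inner training loss is $\widehat L_{in}(\omega,h)=\frac12\|Y_\omega-(h(x_a))_a\|^2$.

The inner network has neurons $\phi(\theta;x)=v\,\sigma(u^\top x)$, where $\theta=(v,u)$. Hidden biases can be included by appending a constant to $x$. We use the NTK scaling with a mirrored initialization:

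$$f(x)=\frac1{\sqrt m}\sum_{i=1}^{m/2}\big[\phi(\theta_i^+;x)-\phi(\theta_i^-;x)\big],\qquad \theta_i^\pm(0)=\xi_i\overset{\text{iid}}\sim\mu .$$

**Assumption A.** The functions $g_\omega(z)$ and $\partial_\omega g_\omega(z)$ are bounded and Lipschitz in $\omega$, uniformly in $z$. The function $\hat b$ is bounded.

**Assumption B.** The activation $\sigma$ is smooth, $\mu$ has compact support $\Xi$, and the infinite-width NTK Gram matrix at initialization is positive definite.

### 2.2 Optimization algorithm

**Algorithm 1.** Fix $\omega_0\in\Omega$, a stepsize $\eta$, a batch size $n_g$ and an inner time $t\in(0,\infty]$. For $k=0,1,\dots$:

1. Starting from the *current* weights, run gradient flow on $\widehat L_{in}(\omega_k,\cdot)$ for time $t$. Call the resulting network $\hat h_k$.
2. Draw a fresh batch $(\underline x_l,\underline z_l)_{l\le n_g}$ and set

$$\omega_{k+1}=\Pi_\Omega\Big(\omega_k-\frac\eta{n_g}\sum_{l}\partial_\omega g_{\omega_k}(\underline z_l)\,(\hat h_k-\hat b)(\underline x_l)\Big).\tag{1}$$

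This is the method of [1] with warm starts. The *cold-start* variant resets the weights before each inner run. The variant with *exact hypergradients* replaces the batch average in (1) by its expectation.

**Slow variables.** For $c\in\mathbb R^n$, define the vector field $X_c(\theta)=\frac1n\sum_ac_a\nabla\phi(\theta;x_a)$. Let $F$ be the vector of training predictions and $r=Y_\omega-F$. Gradient flow reads

$$\dot\theta^\pm=\pm m^{-1/2}X_r(\theta^\pm).$$

This equation defines $\theta^\pm$ for every starting point $\xi\in\Xi$, so we regard $\theta^\pm$ as continuous functions on $\Xi$. Write $\theta^\pm=\theta\pm m^{-1/2}w$. The map $\theta$ describes the features, and the NTK regime corresponds to $\theta=\mathrm{id}$. Set

$$J_\theta w(x)=\int\nabla\phi(\theta;x)^\top w\,d\mu,\qquad \mathbf J_\theta w=(J_\theta w(x_a))_a,\qquad K_\theta c=\mathbf J_\theta X_c(\theta).$$

When $K_\theta\succ0$, there is a unique decomposition $w=\zeta+X_c(\theta)$ with $\mathbf J_\theta\zeta=0$. The *memory* $\zeta$ affects predictions only outside the training set.

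We call $s=(\theta,\zeta)$ the *slow state* and give it the supremum norm. For the finite network, the decomposition uses the empirical measure $\mu_m$ of the $\xi_i$. This defines the state $s_k$ before the $k$-th inner run, with $s_0=(\mathrm{id},0)$.

**Frozen chain.** Fix $s$. Given $q=(\omega,F)$, define for $0\le t'\le t$

$$F(t')=Y_\omega+e^{-t'K_\theta}(F-Y_\omega),\qquad r(t')=Y_\omega-F(t'),\qquad c(t')=K_\theta^{-1}F(t'),$$

and set $h=J_\theta(\zeta+X_{c(t)}(\theta))$. Let $\omega^+$ be the update (1) computed with $h$. The random map $T_s(q)=(\omega^+,F(t))$ defines a Markov chain, which is Algorithm 1 with the slow state held fixed.

Fix any $\lambda_0>0$. If $K_\theta\succeq\lambda_0$, the chain preserves the compact set

$$\mathcal Q=\Omega\times\{\|F\|\le2\sup|g|/(1-e^{-\lambda_0t})\}.$$

**Definition 2.1 (Stable state).** A state $s$ is *stable* if $K_\theta\succ\lambda_0$ and there are a norm $|\cdot|_*$ and $\kappa<1$ such that

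$$\mathbb E|T_{s'}(q)-T_{s'}(q')|_*\le\kappa|q-q'|_*$$

for all $q,q'\in\mathcal Q$ and all $s'$ near $s$. Both updates use the same batch.

We verify stability in both applications below. At a stable state, the frozen chain has a unique invariant law $\pi_s$.

### 2.3 General scaling limit

For a quantity $\Psi$ evaluated along a frozen inner run, put $\mathbb A[\Psi]=\mathbb E_{\pi_s}\int_0^t\Psi\,dt'$. Let $\bar c=K_\theta^{-1}\mathbb E_{\pi_s}Y_\omega$ and $\tilde c=c-\bar c$. Write $[X,X']=DX'\,X-DX\,X'$ for the Lie bracket, and define

$$V=\mathbb A[DX_r\,X_{\tilde c}],\qquad W=\mathbb A\big[\tfrac12D^2X_r[X_{\tilde c},X_{\tilde c}]-DX_{\tilde c}\,DX_r\,X_{\tilde c}\big].$$

These vector fields depend on $s$, but $D$ differentiates only in the neuron variable. Consider

$$\frac{d\theta}{d\tau}=V(\theta),\qquad \frac{d\zeta}{d\tau}=DV(\theta)\zeta+[X_{\bar c},V](\theta)+W(\theta)+X_\lambda(\theta),\tag{2}$$

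where $\lambda\in\mathbb R^n$ is the unique vector that keeps $\mathbf J_\theta\zeta$ constant.

**Theorem 2.2 (Infinite-width limit of warm-started bilevel SGD).** *Let Assumptions A and B hold and let $s_0$ be stable. Then (2) has a unique maximal solution $s(\tau)$ from $s_0$ within the stable states. Suppose it is defined on $[0,T]$. Then, as $m\to\infty$:*

1. *$\max_{k\le Tm}\|s_k-s(k/m)\|_\infty\to0$ in probability.*
2. *For $\tau\in(0,T]$ and $k=\lfloor\tau m\rfloor$, the pair $(\omega_k,\hat h_k)$ converges in distribution to $(\omega,h)$ under $\pi_{s(\tau)}$.*

*The matrix $A_{ab}=n^{-2}\mathbb A[r_a\tilde c_b]$ is antisymmetric, so $V=\frac12\mathbb A[[X_{\tilde c},X_r]]$. With $\sigma_a=\sigma(u^\top x_a)$, and similarly for derivatives, each neuron follows*

$$\frac{dv}{d\tau}=0,\qquad\frac{du}{d\tau}=\sum_{a,b}A_{ab}\big(\sigma_a'\sigma_b+v^2\sigma_a''\sigma_b'\,x_a^\top x_b\big)x_a.\tag{3}$$

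The proof is in Appendix A. The matrix $A$ measures the mean signed area swept by $c$ in one outer iteration. When the target fluctuates, eigenmodes of the NTK respond at different speeds, so $c$ traces loops with a preferred orientation. The gradient fields do not commute, and each loop displaces the neurons by order $1/m$.

**Corollary 2.3 (When features stay fixed).** *Let Assumptions A and B hold.*

1. *There are $c_0,C>0$ such that, with probability tending to one, $\|s_k-s_0\|_\infty\le Ck/m$ for all $k\le c_0m$. A single inner run of any duration moves the state by at most $C/m$. In particular, the cold-start algorithm remains in the NTK regime forever.*
2. *With exact hypergradients and $s_0$ stable, $s(\tau)=s_0$ for all $\tau$.*

Otherwise, features typically move.

**Proposition 2.4 (When features move).** *Let Assumptions A and B hold, with $\sigma$ equal to tanh, the sigmoid or SiLU. Suppose that $\Xi$ has nonempty interior, $n\ge3$, and any three training inputs are linearly independent. Let $d=1$, $g_\omega(z)=\omega z$ and $t=\infty$. Let $\hat\psi$ be the NTK interpolant of $\mathbf z=(z_a)_a$, and assume*

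$$0<\eta<2\,\mathbb E[z\hat\psi(x)]\big/\mathbb E[z^2\hat\psi(x)^2].$$

*Then $s_0$ is stable. The initial drift $V$ vanishes on $\Xi$ if and only if $\mathbf z$ is an eigenvector of $K_{\mathrm{id}}$ or $\mathbb E_{\pi_{s_0}}|\omega^+-\omega|^2=0$.*

Outside these two cases, $\theta(\tau)=\mathrm{id}+\tau V+o(\tau)$ with $V\ne0$. A positive fraction of the neurons therefore moves by order one in $\Theta(m)$ iterations.

## 3 Grokking and sample complexity beyond the NTK regime

### 3.1 An instrumental variable problem with a hidden interaction

**Statistical model.** The instrument $x$ is uniform on $\{\pm1\}^p$. For an unknown pair $i<j$, let $\chi(x)=x_ix_j$. The treatment $z\in\{0,2\}$ is a noisy XOR:

$$\mathbb E[z\mid x]=\psi(x):=1+\tfrac12\chi(x).$$

Take $g_\omega(z)=\omega z$, $\Omega=[0,2]$ and $y=1+x_1$. Then

$$h_\omega^\star=\omega\psi,\qquad\nabla\mathcal F(\omega)=\tfrac54\omega-1,\qquad\omega^\star=\tfrac45.$$

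All algorithms receive $\hat b=b^\star$, which carries no information about the hidden pair.

**Network.** The activation is smooth and even, with $\sigma(0)=\sigma''(0)=1$. An example is $\sigma(a)=\sqrt{1+a^2}$. Under $\mu$, we have $v=\epsilon$ and $u$ uniform on $\{\pm\epsilon^2\}^p$. We use $t=1/\epsilon$ and $n_g=1$. The scale $\epsilon$ is fixed before $m\to\infty$, so every inner run is lazy.

### 3.2 A sharp transition

Define

$$k^\star=\frac m{\eta t}\ln\frac{p^2}n .$$

**Theorem 3.1 (Bilevel grokking).** *Fix $\alpha\in(1,2)$ and let $n=\lceil p^\alpha\rceil$. There are $\gamma_0=\gamma_0(\alpha)>0$ and an absolute constant $C$ with the following property. For $\gamma\in(0,\gamma_0)$ and $0<\eta\le\gamma^2/C$, there are $\epsilon_p>0$ such that the statements below hold with probability tending to one over $\mathcal D_{in}$ as $p\to\infty$.*

*Let $\epsilon<\epsilon_p$, $\varphi\in(0,1+\gamma_0]$ and $k=\lfloor\varphi k^\star\rfloor$. As $m\to\infty$, $(\omega_k,\hat h_k)$ converges in distribution to a pair $(\omega,h)$ satisfying:*

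1. *(Fit.) For every such $\varphi$, $\ \mathbb E\,\widehat L_{in}(\omega,h)\le C\eta$.*
2. *(Memorization.) If $\varphi\le1-\gamma$, then $\ \mathbb E\big[|\omega-1|^2+\|h-1\|_{L^2}^2\big]\le C\eta$.*
3. *(Generalization.) If $\varphi\ge1+\gamma$, then $\ \mathbb E\big[|\omega-\omega^\star|^2+\|h-h^\star_{\omega^\star}\|_{L^2}^2\big]\le C\eta$.*

Before $k^\star$, the true hypergradient is close to $1/4$ and the inner $L^2$ error is close to $1/2$. Just after $k^\star$, both are $O(\sqrt\eta)$, the size of the outer SGD fluctuations. The training data are fitted in both phases.

**Proposition 3.2 (Comparison with lazy methods).** *In the setting of Theorem 3.1:*

1. *At infinite width, cold starts with any inner time in $[t,\infty]$ give $\limsup_k\mathbb E|\omega_k-1|^2\le C\eta$.*
2. *With warm starts and exact hypergradients, the memorization bound holds for every $\varphi>0$.*
3. *Fix any kernel $\mathsf k$ and any training inputs. For all but a fraction $O(n/p^2)$ of the hidden pairs, every $h\in\mathrm{span}\{1,\mathsf k(x_1,\cdot),\dots,\mathsf k(x_n,\cdot)\}$ satisfies $\|h-h^\star_\omega\|_{L^2}\ge\omega/4$.*

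The proofs are in Appendices B and C. For small $\epsilon$, the flow (3) becomes a power method, $du/d\vartheta=Ru$. Here $R$ is the empirical covariance between $z$ and $xx^\top$, and the clock $\vartheta$ advances in proportion to the variance of the outer iterates. The predictor is then approximately

$$\frac{1+\rho\chi/2}{1+\rho/4},\qquad\rho=\frac{e^\vartheta}{p^2/n+e^\vartheta}.$$

The main difficulty is that the network has already memorized the data, so better features need not improve its predictions. Lemma B.3 shows that the memory $\zeta$ has a negligible effect outside the sample.

## 4 Related work

The functional approach is due to Petrulionyte et al. [2]. The guarantees of [1] concern fixed features, while [4] debiases the hypergradient under assumptions on the inner regression rates. Vicol et al. [3] identify warm starts as a source of implicit bias. Their theory concerns quadratic problems, whose gradient fields commute.

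The closest mechanism is label-noise SGD [5, 6]. Li, Wang and Arora [6] derive a general small-stepsize limit along a manifold of minimizers and prove escape from the kernel regime for diagonal linear networks. Recent results treat two-layer linear networks [7] and matrix sensing [8]. We borrow from this work the idea that fast fluctuations can produce a slow drift. Our limit is in the width, at a fixed stepsize, and our inner training is deterministic. Our drift consists of Lie brackets and would vanish for diagonal networks.

Lie brackets are classical in the averaging of oscillating systems [9]. They have also been used to characterize mirror descent [10] and the conservation laws of gradient flow [11].

Grokking has been interpreted as a lazy-to-rich transition [12] and proved under weight decay [13]. The quadratic NTK barrier for XOR appears in [14], and near-linear sample complexity for non-lazy training appears in [15]. To our knowledge, no earlier result derives feature learning from the outer noise of a bilevel method whose inner runs are all lazy.

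## 5 Conclusion and perspectives

**Summary.** Warm starts and outer sampling noise together move the features of an arbitrarily wide NTK network, on a time scale proportional to its width. This motion can produce grokking and beat every fixed kernel, which answers the question of [1] affirmatively.

**Limitations and future work.** We assume smooth activations and compactly supported initializations, which excludes the Gaussian ReLU network of [1]. The required width and initialization scale are not quantified. The generalization benefit is proved for one family of problems, up to iteration $(1+\gamma_0)k^\star$. Finally, the experiments of [1] beyond the NTK regime use full-batch outer steps and a different normalization, so we do not claim that our mechanism explains them.

# Appendices

**Roadmap.** Appendix A proves the results of Section 2. Appendix B analyzes a matrix system in high dimension. Appendix C shows that (2) reduces to this system and proves the results of Section 3.

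**Notations.** For $F\in\mathbb R^n$, let $\mathrm{av}(F)=\langle F,\mathbf 1\rangle$ and $F^\circ=F-\mathrm{av}(F)\mathbf 1$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\mathrm{sym}(M)=(M+M^\top)/2$.

## A The Scaling Limit

### A.1 Proof of Theorem 2.2

**Step 1: expansion of an inner run.** Suppose that $\theta,w$ are bounded and $K_\theta$ is uniformly positive definite. In this step, integrals are taken against $\mu_m$. Taylor expansion of the equations for $\theta^\pm$ gives

$$\dot\theta=\tfrac1mDX_rw+O(\|r\|m^{-2}),\qquad\dot w=X_r+\tfrac1{2m}D^2X_r[w,w]+O(\|r\|m^{-2}).$$

Also $f=J_\theta w+O(1/m)$ uniformly on $\mathcal X$, so $c=K_\theta^{-1}F+O(1/m)$. Differentiating $\zeta=w-X_c(\theta)$ and $\mathbf J_\theta\zeta=0$ yields

$$\dot s=\tfrac1mH(s;r,c)+O(\|r\|m^{-2}),\tag{4}$$

where, with $w=\zeta+X_c$,

$$H=\big(DX_rw,\ \ \tfrac12D^2X_r[w,w]-DX_cDX_rw+X_\lambda\big).$$

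Here $\lambda$ is chosen so that $H$ preserves $\mathbf J_\theta\zeta$. Thus $H$ is linear in $r$ and has degree at most two in $c$.

The training predictions satisfy exactly $\dot F=\frac12(K_{\theta^+}+K_{\theta^-})r$. While these kernels are at least $\lambda_0$, the residual decays at rate $\lambda_0$. Hence $q_k=(\omega_k,F_k)$ remains in $\mathcal Q$ and $\int_0^t\|r\|\le C$. By (4) and continuity, each inner run moves $s$ by $O(1/m)$, even if $t=\infty$.

**Step 2: the averaged field.** Let $\mathcal H(s,q)$ be the integral of $H$ along the frozen run from $q$, now using $\mu$. It is a polynomial of degree at most three in $(Y_\omega,F)$. Its coefficients are locally Lipschitz in $s$.

Along a frozen run, $\dot c=r$. Under $\pi_s$, the vectors $c(0)$ and $c(t)$ have the same law. Therefore

$$\mathbb A[r]=0,\qquad\mathbb A[r\otimes\tilde c+\tilde c\otimes r]=0.\tag{5}$$

Write $w=\bar w+X_{\tilde c}$, with $\bar w=\zeta+X_{\bar c}$. By (5), the first component of $\mathbb A[H]$ is $V$. Apart from the multiplier, the second is

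$$\mathbb A\big[D^2X_r[\bar w,X_{\tilde c}]-DX_{\tilde c}DX_r\bar w\big]-DX_{\bar c}V+W.$$

Antisymmetry gives $-\mathbb A[DX_{\tilde c}DX_r]=\mathbb A[DX_rDX_{\tilde c}]$, so the first term equals $DV\bar w$. Thus (2) is the equation $ds/d\tau=\int\mathcal H(s,q)\,d\pi_s(q)$.

For $\phi_a=\phi(\cdot;x_a)$, direct differentiation gives

$$\nabla^2\phi_a\nabla\phi_b=\big(v\sigma_a'\sigma_b'\,x_a^\top x_b,\ \ (\sigma_a'\sigma_b+v^2\sigma_a''\sigma_b'\,x_a^\top x_b)x_a\big).$$

The first component is symmetric in $a,b$. This proves (3).

**Step 3: well-posedness.** We use the Poisson equation method [16]. Let $P_s$ be the transition operator of the frozen chain. For a Lipschitz function $\Psi$ on $\mathcal Q$, stability shows that

$$U_s=\sum_{j\ge0}(P_s^j\Psi-\pi_s\Psi)$$

is bounded and Lipschitz, locally uniformly in $s$. It satisfies $\Psi-\pi_s\Psi=U_s-P_sU_s$. Since $T_s$ is locally Lipschitz in $s$,

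$$|\pi_{s'}\Psi-\pi_s\Psi|=|\pi_{s'}(P_{s'}U_s-P_sU_s)|\le C\|s'-s\|_\infty.$$

The right side of (2) is therefore locally Lipschitz on the open set of stable states. Existence and uniqueness follow.

**Step 4: averaging.** The path $s([0,T])$ is compact, so all preceding bounds are uniform in a tube around it.

Along this path, $\mu$ enters $\mathcal H$ and $T_s$ only through integrals of a compact family of continuous functions on $\Xi$. Let $\iota_m$ be $m^{-1/2}$ plus the largest change in these integrals when $\mu$ is replaced by $\mu_m$. The law of large numbers and compactness give $\iota_m\to0$ in probability. We work on the event that $\iota_m$ is small.

Put $e_k=\|s_k-s(k/m)\|_\infty$, and stop when $e_k$ exceeds half the radius of the tube. Divide the iterations into blocks of length $\lceil\sqrt m\rceil$. Let $s^\circ$ be the value of the limit path at the start of the current block. Step 1 and Duhamel's formula for the residual give, before stopping,

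$$s_{k+1}=s_k+\tfrac1m\big[\mathcal H(s^\circ,q_k)+O(e_k+\iota_m)\big],\qquad q_{k+1}=T_{s^\circ}(q_k)+O(e_k+\iota_m).\tag{6}$$

Let $\Psi$ be one of the finitely many monomials in $\mathcal H$, and let $U=U_{s^\circ}$. Then

$$\Psi(q_k)-\pi_{s^\circ}\Psi=[U(q_k)-U(q_{k+1})]+[U(T_{s^\circ}(q_k))-P_{s^\circ}U(q_k)]+O(e_k+\iota_m).$$

Within a block, the first bracket telescopes. The second is a bounded martingale difference, so by Doob's inequality its largest absolute partial sum has expectation $O(m^{1/4})$. Summing over the $O(\sqrt m)$ blocks gives

$$e_k\le\frac Cm\sum_{j<k}e_j+C\iota_m+\mathcal R_m,\qquad\mathbb E\,\mathcal R_m\le Cm^{-1/4}.$$

By Grönwall's inequality, the stopped maximum of $e_k$ tends to zero in probability. The probability of stopping therefore also tends to zero, which proves part 1.

For part 2, fix $j$. By (6), $q_k$ is asymptotically equal to the result of $j$ steps of the chain frozen at $s(\tau)$, started from $q_{k-j}$. The law of that result is within $C\kappa^j$ of $\pi_{s(\tau)}$ in Wasserstein distance. Let $m\to\infty$ and then $j\to\infty$. Finally, $\hat h_k$ is asymptotically the continuous function $h$ of $(s(\tau),q_k)$. ∎

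### A.2 Proof of Corollary 2.3

Part 1 follows by summing the $O(1/m)$ bound of Step 1, which does not use stability. With exact hypergradients, $T_s$ is a deterministic contraction, so $\pi_s$ is a point mass. At this point $F(t)=F$, which forces $F=Y_\omega$. Hence $r=0$ and the averaged field vanishes. ∎

### A.3 Proof of Proposition 2.4

Here $F(\infty)=\omega\mathbf z$, and $h=\omega\hat\psi$ at $s_0$. The mean squared difference of two outer iterates is multiplied by at most

$$1-2\eta\mathbb E[z\hat\psi]+\eta^2\mathbb E[z^2\hat\psi^2]<1.$$

This inequality persists near $s_0$. It gives stability in a norm that puts sufficiently small weight on $F$.

In stationarity, a run starts from $F=\omega^-\mathbf z$, where $\omega^-$ is the preceding iterate. Let $\Delta=\omega-\omega^-$, so that $\mathbb E[\Delta\omega]=\frac12\mathbb E\Delta^2$. In an orthonormal eigenbasis of $K_{\rm id}$, with eigenvalues $\lambda_k$,

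$$r_k=\mathbf z_k\Delta e^{-\lambda_kt'},\qquad c_l=\frac{\mathbf z_l}{\lambda_l}(\omega-\Delta e^{-\lambda_lt'}).$$

Integration gives

$$\mathbb A[r_k\tilde c_l]=\frac{\mathbb E\Delta^2}2\,\frac{\mathbf z_k\mathbf z_l(\lambda_l-\lambda_k)}{\lambda_k\lambda_l(\lambda_k+\lambda_l)}.$$

Thus $A=0$ exactly in the two stated cases.

It remains to show that $V=0$ on $\Xi$ implies $A=0$. By analytic continuation, the coefficient of $v^0$ in (3) vanishes as a meromorphic function of $u\in\mathbb C^p$:

$$\sum_{a,b}A_{ab}\,\sigma'(u^\top x_a)\,\sigma(u^\top x_b)\,x_a=0.$$

Each listed activation has a simple pole $\mathfrak p$. Fix $a\ne b$. By linear independence, there is a point where $u^\top x_a=u^\top x_b=\mathfrak p$ and no other pre-activation is a pole. Near it, take $\alpha_1=u^\top x_a-\mathfrak p$ and $\alpha_2=u^\top x_b-\mathfrak p$ as two of the coordinates. Only the term $(a,b)$ contributes to the Laurent coefficient of $\alpha_1^{-2}\alpha_2^{-1}$. This coefficient is a nonzero multiple of $A_{ab}x_a$, so $A_{ab}=0$. ∎

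## B The Learned Kernel and the Memory in High Dimension

Set

$$\nu=\frac{p^2}n,\qquad\delta_0=(\ln p)^2\Big(\sqrt{\frac pn}+\frac{\sqrt n}p\Big),\qquad\Lambda=p^{\gamma_1},\qquad\vartheta_{\max}=\ln(\Lambda\nu).$$

The symbol $\delta$ denotes a bound of the form $C\Lambda^C(\ln p)^C\delta_0$, where the absolute constant $C$ may change from line to line. Since $\delta_0$ decays polynomially, we can choose $\gamma_1=\gamma_1(\alpha)\in(0,1)$ so that every such bound below tends to zero. Note that $\nu^{-1/2}\le\delta_0$.

For symmetric $M$, let $\mathcal AM=(x_a^\top Mx_a)_a^\circ\in\mathbf 1^\perp$. The adjoint on $\mathbf 1^\perp$ is $\mathcal A^*c=\frac1n\sum_ac_ax_ax_a^\top$, and we use this formula for all $c$. Define

$$\hat\Sigma=\mathcal A^*\mathbf 1,\qquad R=\mathcal A^*\mathbf z^\circ,\qquad\Gamma=\tfrac1n\big[(x_a^\top x_b)^2-p\big]_{a,b}.$$

Let $e_\pm=(e_i\pm e_j)/\sqrt2$, $M_\chi=e_+e_+^\top-e_-e_-^\top$ and $\boldsymbol\chi=(\chi(x_a))_a$.

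### B.1 A high-probability event

**Lemma B.1.** *With probability tending to one:*

1. *$|\mathrm{av}(\mathbf z)-1|+\|\hat\Sigma-I\|+\|R-\frac12M_\chi\|+\|\mathcal A^*\boldsymbol\chi-M_\chi\|\le\delta_0$.*
2. *$\|\Gamma-\nu I\|\le\delta_0\nu$.*
3. *The extreme unit eigenvectors $\hat e_\pm$ of $R$, suitably signed, satisfy $\|\hat e_\pm-e_\pm\|+\max_a|x_a^\top(\hat e_\pm-e_\pm)|\le\delta_0$.*

*Proof.* The matrix Bernstein inequality gives part 1 with the stronger bound $C\sqrt{p\ln p/n}$, since the summands have norm and variance $O(p)$.

For part 2 we use [17, Theorem 5.62]. It states that if $\Phi$ has $n\le N$ independent isotropic columns $\Phi_a\in\mathbb R^N$ of norm $\sqrt N$, then

$$\mathbb E\|N^{-1}\Phi^\top\Phi-I\|\le C\sqrt{\mathfrak m\ln n/N},\qquad\mathfrak m=N^{-1}\mathbb E\max_a\sum_{b\ne a}(\Phi_a^\top\Phi_b)^2.$$

Take $\Phi_a=(x_{a,k}x_{a,l})_{k<l}$ and $N=\binom p2$. Then $2\Phi_a^\top\Phi_b=(x_a^\top x_b)^2-p$, and Hoeffding's inequality gives $\mathfrak m\le Cn\ln^2n$. Markov's inequality proves part 2.

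For part 3 we use a leave-one-out argument, as in [18]. Let $\hat e^{(a)}_\pm$ be the corresponding eigenvectors of $R^{(a)}=R-\frac1nz_a^\circ x_ax_a^\top$. By the Davis–Kahan inequality, all these eigenvectors are within $C\sqrt{p\ln p/n}$ of $e_\pm$.

The matrix $R^{(a)}$ is independent of the coordinates of $x_a$ outside $\{i,j\}$. Hoeffding's inequality and a union bound therefore give $|x_a^\top(\hat e_\pm^{(a)}-e_\pm)|\le C\ln p\sqrt{p/n}$ for all $a$. A second application of Davis–Kahan gives

$$\|\hat e_\pm-\hat e_\pm^{(a)}\|\le C\|(R-R^{(a)})\hat e_\pm^{(a)}\|\le C\sqrt p/n.$$

Multiplying by $\|x_a\|=\sqrt p$ finishes the proof. ∎

We work on this event from now on. The matrix $R$ has two eigenvalues within $\delta_0$ of $\pm\frac12$. The others, which we call bulk eigenvalues, lie in $[-\delta_0,\delta_0]$.

### B.2 Interpolation with the learned kernel

For $0\le\vartheta\le\vartheta_{\max}$, set

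$$G=e^{2\vartheta R},\qquad\mathcal L_GS=\mathrm{sym}(SG),\qquad\mathcal K=\mathcal A\mathcal L_G\mathcal A^*\ \text{ on }\mathbf 1^\perp,\qquad\rho=\frac{e^\vartheta}{\nu+e^\vartheta}.$$

Define the function $Q(M)(x)=x^\top Mx-\mathrm{tr}(M\hat\Sigma)$. For $F\perp\mathbf 1$, its kernel interpolant is $\mathcal IF=Q(\mathcal L_G\mathcal A^*\mathcal K^{-1}F)$.

**Lemma B.2.** *We have $\mathcal K\succeq\nu/2$ and*

$$\|\mathcal IF\|_{L^2}\le(\rho+\delta)\|F\|,\qquad|\mathbb E[\psi\,\mathcal IF]|\le(\tfrac12+\delta)\|F\|,\qquad\|\mathcal I\mathbf z^\circ-\tfrac\rho2\chi\|_{L^2}\le\delta.$$

*Proof.* Define $B_\pm b=\mathcal A\,\mathrm{sym}(\hat e_\pm b^\top)$ for $b\in\mathbb R^p$. Then $B_\pm^*c=(\mathcal A^*c)\hat e_\pm$. By Lemma B.1, replacing $\hat e_\pm$ by $e_\pm$ changes $B_\pm$ by $O(\delta_0)$ in operator norm. On the cube, $(x^\top e_\pm)^2=1\pm\chi$ and $(x^\top e_+)(x^\top e_-)=0$. Hence

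$$B_\pm^*B_\pm=I-e_\mp e_\mp^\top+O(\delta),\qquad B_\pm e_\mp=O(\delta),\qquad B_\pm e_\pm=\pm\boldsymbol\chi^\circ+O(\delta).\tag{7}$$

In particular, $B_+B_+^*B_+=B_++O(\delta)$.

The bulk eigenvalues of $G$ are $1+O(\delta)$, its largest is $e^\vartheta(1+O(\delta))$, and its smallest is at most one. For $c\perp\mathbf 1$, we have $\|\mathcal A^*c\|_{\rm F}^2=\langle c,\Gamma c\rangle$ and $\langle c,\mathcal Kc\rangle=\mathrm{tr}((\mathcal A^*c)G(\mathcal A^*c))$. Therefore

$$\mathcal K=\nu I+e^\vartheta B_+B_+^*+O(\delta\nu),\qquad\mathcal K^{-1}=\nu^{-1}\big(I-\rho B_+B_+^*+O(\delta)\big).\tag{8}$$

The first formula gives $\mathcal K\succeq\nu/2$. The second follows by multiplying out and using (7).

Next, $\|\hat\Sigma-I\|_{\rm F}^2=\langle\mathbf 1,\Gamma\mathbf 1\rangle\le2\nu$, so

$$\|Q(M)\|_{L^2}\le\sqrt2\|M\|_{\rm F}+|\mathrm{tr}(M(\hat\Sigma-I))|\le C\sqrt\nu\,\|M\|_{\rm F}.\tag{9}$$

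Lemma B.1 also gives, in $L^2$,

$$Q(\mathrm{sym}(\hat e_+b^\top))=(x^\top e_+)(x^\top b)-e_+^\top b+O(\delta\|b\|).\tag{10}$$

The explicit function in (10) has mean zero and variance $b^\top(I-e_-e_-^\top)b\le\|b\|^2$.

Now let $\|F\|\le1$, $c=\mathcal K^{-1}F$ and $S=\mathcal A^*c$. Then $\|c\|\le2/\nu$, $\|S\|_{\rm F}\le C/\sqrt\nu$ and $\|S\hat e_\pm\|\le C/\nu$. By (8), $e^\vartheta S\hat e_+=\rho B_+^*F+O(\delta)$. Consequently,

$$\mathcal L_GS=S+\mathrm{sym}(\hat e_+b^\top)+M',\qquad b=\rho B_+^*F+O(\delta),\qquad\|M'\|_{\rm F}\le\delta/\sqrt\nu.$$

Since $c\perp\mathbf 1$, we have $\mathrm{tr}(S(\hat\Sigma-I))=\langle c,\Gamma\mathbf 1\rangle=O(\delta)$. Thus (9) shows that $Q(S)$ and $Q(M')$ are $O(\delta)$. The first two bounds now follow from (10). The third uses $B_+^*\mathbf z^\circ=R\hat e_+=\frac12e_++O(\delta)$. ∎

### B.3 Control of the memory

From now on, $S=\mathcal A^*\mathcal K^{-1}\mathbf z^\circ$. Primes denote derivatives in $\vartheta$.

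**Lemma B.3.** *Let $\bar\omega(\vartheta)\in[0,2]$ be measurable. Suppose that $N(0)=0$ and*

$$N'=RN+NR+\bar\omega\,\mathrm{sym}((RS-SR)G)+\mathcal L_G\mathcal A^*\lambda,\qquad\mathcal AN'=0,\tag{11}$$

*with $\lambda\perp\mathbf 1$. Then $\|Q(N)\|_{L^2}\le\delta$ for $\vartheta\le\vartheta_{\max}$.*

*Proof.* Work in an eigenbasis of $R$, with eigenvalues $\ell_k$. Put $\mathsf g_k=e^{2\vartheta\ell_k}$, $Z=\mathcal L_G^{-1}N$, and

$$\Theta_{kl}=\frac{(\ell_k-\ell_l)(\mathsf g_k-\mathsf g_l)}{\mathsf g_k+\mathsf g_l},\qquad|M|_G^2=\mathrm{tr}(MGM)=\sum_{k,l}\frac{\mathsf g_k+\mathsf g_l}2M_{kl}^2.$$

Entry by entry, (11) becomes

$$Z'=-\Theta\odot(Z+\bar\omega S)+\mathcal A^*\lambda,$$

where $\odot$ is the entrywise product. Define $E=-\int_0^\vartheta\Theta\odot(Z+\bar\omega S)$. This matrix has zero diagonal, which will remove the only fast-growing direction from the energy estimate.

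Let $P_G$ be the $|\cdot|_G$-orthogonal projection onto $\mathcal A^*(\mathbf 1^\perp)$. The difference $Z-E$ lies in this space. Since $\mathcal AN=0$, the matrix $Z$ is orthogonal to it. Hence $Z=E-P_GE$, and

$$\tfrac12(|E|_G^2)'=\sum_{k\ne l}\frac{\ell_k\mathsf g_l+\ell_l\mathsf g_k}{\mathsf g_k+\mathsf g_l}\cdot\frac{\mathsf g_k+\mathsf g_l}2E_{kl}^2+\langle E,\Theta\odot P_GE\rangle_G-\bar\omega\langle E,\Theta\odot S\rangle_G.\tag{12}$$

*First term.* Suppose that $k\ne l$ and $\ell_k\ge\ell_l$. Then $\ell_l\le\delta_0$, and $\ell_k-\ell_l$ is either at most $2\delta_0$ or in $[\frac13,2]$. The first fraction in (12) is therefore at most

$$\ell_l+(\ell_k-\ell_l)e^{-2\vartheta(\ell_k-\ell_l)}\le3\delta_0+2e^{-\vartheta/2}.$$

*Second term.* We have $0\le\Theta_{kl}\le2$ and $\Theta_{kk}=0$. If both indices are in the bulk, then $\Theta_{kl}\le2\delta_0$. Thus every symmetric $M$ satisfies

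$$|\Theta\odot M|_G\le2\delta_0|M|_G+Ce^{\vartheta/2}\sum_\pm\|(I-\hat e_\pm\hat e_\pm^\top)M\hat e_\pm\|.\tag{13}$$

If $M=\mathcal A^*c$ with $c\perp\mathbf 1$, then $\|M\hat e_\pm\|\le2\|c\|\le C|M|_G/\sqrt\nu$. Combining (13) with $\Theta_{kl}\le2$ gives

$$|\Theta\odot P_GE|_G\le\big(2\delta_0+C\min\{1,\sqrt{e^\vartheta/\nu}\}\big)|E|_G.$$

*Third term.* We have $|S|_G^2=\langle\mathbf z^\circ,\mathcal K^{-1}\mathbf z^\circ\rangle\le2/\nu$. By (7) and (8),

$$\mathcal K^{-1}\mathbf z^\circ=\nu^{-1}\big(\mathbf z^\circ-\tfrac\rho2\boldsymbol\chi^\circ+O(\delta)\big),\qquad S\hat e_\pm=\nu^{-1}\big(\pm\tfrac{1-\rho}2\hat e_\pm+O(\delta)\big).$$

Hence (13) gives $|\Theta\odot S|_G\le\delta/\sqrt\nu$.

Together, these estimates yield

$$|E|_G'\le\Big(5\delta_0+2e^{-\vartheta/2}+C\min\{1,\sqrt{e^\vartheta/\nu}\}\Big)|E|_G+\delta/\sqrt\nu.$$

The coefficient has integral at most $C+C\ln\Lambda$ on $[0,\vartheta_{\max}]$. Grönwall's inequality gives $|Z|_G\le|E|_G\le\delta/\sqrt\nu$.

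Finally, write $G=\mathsf g_+\hat e_+\hat e_+^\top+G_0$, where $0\preceq G_0\preceq2I$. Applying (9) and (10) to $N=\mathrm{sym}(ZG)$ gives

$$\|Q(N)\|_{L^2}\le2\mathsf g_+\|Z\hat e_+\|+C\sqrt\nu\|ZG_0\|_{\rm F}\le C\sqrt{\Lambda\nu}\,|Z|_G\le\delta.\qquad∎$$

## C Reduction to the Matrix System

Fix a small $\eta$, then a large $p$, and data satisfying Lemma B.1. In this appendix, $o(1)$ and $O_p(\cdot)$ refer to $\epsilon\to0$. They and the constants $c_p,C_p$ may depend on the data, $\sigma$ and $\eta$. The constant $C$ remains absolute.

### C.1 Expansions

Use coordinates $v=\epsilon\hat v$ and $u=\epsilon^2\hat u$. Express all tangent vectors in these coordinates, and put $\hat\zeta=\epsilon^5\zeta$. By (3), $\hat v\equiv1$. Let

$$G=\int\hat u\hat u^\top d\mu,\qquad N=\mathrm{sym}\int\hat\zeta_u\hat u^\top d\mu,\qquad h_0=J_\theta\zeta.$$

We call a state *admissible at $\vartheta\le\vartheta_{\max}$* if:

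- $\hat v=1$ and $\mathbf J_\theta\zeta=0$;
- $\hat u$ and $\hat\zeta$ obey fixed bounds, chosen in Section C.4;
- $G$ lies in a fixed small neighborhood of $e^{2\vartheta R}$, on which Lemma B.2 remains true by continuity.

All expansions below are uniform over admissible states.

Since $\sigma$ is even,

$$\phi=\epsilon\hat v+\tfrac12\epsilon^5\hat v(\hat u^\top x)^2+O_p(\epsilon^9),$$

and the same expansion holds for derivatives. Therefore

$$J_\theta w(x)=\epsilon\int w_v\,d\mu+\epsilon^5\int\Big[\tfrac12w_v(\hat u^\top x)^2+(\hat u^\top x)(w_u^\top x)\Big]d\mu+O_p(\epsilon^9\|w\|_\infty).\tag{14}$$

The activation vector on the training set is $\mathbf 1+O_p(\epsilon^4)$. The second-layer kernel is thus the outer product of its mean, up to $O_p(\epsilon^8)$. The first-layer kernel has quadratic form $\epsilon^6\mathrm{tr}((\mathcal A^*c)G(\mathcal A^*c))+O_p(\epsilon^{10}\|c\|^2)$.

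It follows that $K_\theta$ has top eigenvalue $1+O_p(\epsilon^4)$, with unit eigenvector $\mathbf e=\mathbf 1+O_p(\epsilon^4)$. On $\mathbf e^\perp$ it equals $\epsilon^6(\mathcal K+o(1))$. In particular, it is positive definite.

Write vectors as $c=c_1\mathbf e+c_\perp$. In the new coordinates, the gradient is $(\epsilon^{-2}\partial_{\hat v},\epsilon^{-4}\nabla_{\hat u})$. Hence, together with derivatives,

$$X_c=\epsilon^{-1}c_1(1,0)+\epsilon\,(0,\hat v(\mathcal A^*c)\hat u)+O_p(\epsilon^3\|c\|).\tag{15}$$

Insert $c=K_\theta^{-1}F$ into (14) and (15). The constant term is determined by interpolation, so

$$J_\theta X_{K_\theta^{-1}F}=\mathrm{av}(F)+\mathcal IF^\circ+o(1)\|F\|.\tag{16}$$

### C.2 The frozen chain

Let $\beta=\epsilon^5$ and $L=\ln(1/\epsilon)$.

**Lemma C.1.** *Admissible states are stable, for $\lambda_0$ small enough. Under $\pi_s$, write $\bar\omega=\mathbb E\omega$. Then $\|F\|\le4$, $\mathbb EF=\bar\omega\mathbf z$, and*

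$$\mathbb E\|F_\perp-\bar\omega\mathbf z_\perp\|^2+\|\mathrm{Cov}(\omega,F_\perp)\|\le C_p\beta L^2.$$

*Proof.* Let $(a,f)$ be the difference of two chains that use the same batches. In an eigenbasis of $K_\theta$,

$$f_j^+=(1-\beta_j)f_j+\beta_j\mathbf z_ja,$$

where $\beta_1=1-o(1)$ and $c_p\beta\le\beta_j\le C_p\beta$ for $j\ge2$. Define

$$\mathcal E_1=a^2/\eta+f_1^2/4,\qquad\mathcal E_2=\sum_{j\ge2}f_j^2/\beta_j.$$

Convexity and $\|\mathbf z^\circ\|\le1$ give

$$\mathcal E_2^+-\mathcal E_2\le(1+o(1))a^2-\|f_\perp\|^2.$$

By (16), the two predictors differ by $h_\Delta=\mathrm{av}(\mathbf z)a+\mathcal I(f_\perp^\circ)+o(1)(|a|+\|f\|)$. Projection is nonexpansive, so

$$\mathbb E(a^+)^2\le a^2-2\eta a\,\mathbb E[\psi h_\Delta]+4\eta^2\|h_\Delta\|_{L^2}^2.$$

Apply Lemma B.2 and $|a|\|f_\perp\|\le\frac12(a^2+\|f_\perp\|^2)$. This gives

$$\mathbb E\mathcal E_1^+-\mathcal E_1\le-\tfrac54a^2-\tfrac14f_1^2+\tfrac12\|f_\perp\|^2+(C\eta+\delta+o(1))(a^2+\|f\|^2).$$

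Thus $\mathcal E=\mathcal E_1+\mathcal E_2$ decreases in expectation by at least $\frac18(a^2+\|f\|^2)$. In particular,

$$\mathbb E\mathcal E^+\le(1-c_p\beta)\mathcal E,\qquad\mathbb E\mathcal E_1^+\le(1-c_p)\mathcal E_1+\|f_\perp\|^2.\tag{17}$$

After the projection is dropped, the bound on $\mathbb E\mathcal E^+$ is a quadratic form that depends continuously on $s$. Contraction therefore persists near $s$, which proves stability.

In stationarity, $F_j$ is a weighted average of past values of $\omega\mathbf z_j$. This gives $\|F\|\le2\|\mathbf z\|\le4$ and $\mathbb EF=\bar\omega\mathbf z$.

Now resample one batch. The resulting difference starts from $|a|\le2$ and $f=0$. After $l$ steps, $\|f_\perp\|\le C_p\beta l$. The second inequality in (17) then gives $\mathbb E\mathcal E\le C_p\beta L^2$ at $l=\lceil C_pL\rceil$. Apply the first inequality from that time on, and then the second again. For every $l$, we obtain

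$$\mathbb E\|f_\perp\|^2\le C_p\beta^2L^2e^{-c_p\beta l},\qquad\mathbb Ea^2\le C_pe^{-c_pl}+C_p\beta^2L^2e^{-c_p\beta l}.$$

By contraction, the stationary state is a function of the past batches. Decompose $\omega$ and $F_\perp$ into martingale differences with respect to these batches. The squared $L^2$ norms of the differences at lag $l$ are bounded by the two displayed quantities. Orthogonality, Cauchy–Schwarz and summation over $l$ finish the proof. ∎

Set $\varpi=\mathrm{av}(\mathbf z)\,\mathrm{Var}_{\pi_s}(\omega)$ and $\omega_\rho=1/(1+\rho/4)$.

**Lemma C.2.** *At an admissible state with $\|h_0\|_{L^2}\le\eta^2$,*

$$\mathbb E\big[|\omega-\omega_\rho|^2+\|h-\omega_\rho(1+\tfrac\rho2\chi)\|_{L^2}^2+\widehat L_{in}(\omega,h)\big]\le C\eta,$$

*and*

$$1-C\sqrt\eta\le\varpi/\eta\le1+C\sqrt\eta+C\rho^2.\tag{18}$$

*Proof.* By Lemma C.1, $F(t)=\omega\,\mathrm{av}(\mathbf z)\mathbf 1+\bar\omega\mathbf z^\circ+o(1)$ in mean square. By (16) and Lemma B.2,

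$$h=\omega+\tfrac\rho2\bar\omega\chi+O(\eta^2)\quad\text{in }L^2(\pi_s\otimes\mathbb P_X).\tag{19}$$

The function $h$ is even and satisfies $\|h\|_{L^2}\le C$ almost surely. By (14), it is uniformly within $o(1)$ of a polynomial of degree two. For such polynomials on the cube, Bonami's inequality gives $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$. Hence the stochastic hypergradient $\hat\nabla=z(h(x)-1-x_1)$ has conditional fourth moment at most $C$.

Put $\Delta=\omega-\omega_\rho$. By (19), the conditional mean of $\hat\nabla$ is $\Delta+\frac\rho4\mathbb E\Delta+O(\eta^2)$ in $L^2$. Stationarity and nonexpansiveness give $\mathbb E\Delta^j\le\mathbb E(\Delta-\eta\hat\nabla)^j$ for $j=2,4$. Expanding these inequalities, and using $|\mathbb E\Delta^3\,\mathbb E\Delta|\le\mathbb E\Delta^4$, yields

$$\mathbb E\Delta^2\le C\eta,\qquad\mathbb E\Delta^4\le C\eta^2.$$

The first claim follows from (19) and $\omega\mathbf z-F(t)=(\omega-\bar\omega)\mathbf z^\circ+o(1)$.

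The projection is active only if $|\Delta-\eta\hat\nabla|\ge\frac45$, which has probability at most $C\eta^2$. Its correction has size at most $\eta|\hat\nabla|$. By Hölder's inequality, the first two absolute moments of this correction are $O(\eta^{5/2})$. Stationarity of the first two moments of $\Delta$ now gives

$$\mathbb E\Delta=O(\eta^{3/2}),\qquad\mathrm{Var}(\omega)=\tfrac\eta2\,\mathbb E\hat\nabla^2+O(\eta^{3/2}).$$

Both $h$ and $\mathbb E[z^2\mid x]=2\psi$ are even, while $x_1$ is odd. Thus $\mathbb E\hat\nabla^2=2+\mathbb E[z^2(h-1)^2]$. The last term lies in $[0,C(\eta+\rho^2)]$, which proves (18). ∎

### C.3 The drift

**Lemma C.3.** *At admissible states, equation (2) reads*

$$\frac1t\frac{d\hat u}{d\tau}=\varpi R\hat u+o(1),\qquad\frac1t\frac{d\hat\zeta_v}{d\tau}=o(1),$$

$$\frac1t\frac{d\hat\zeta_u}{d\tau}=\varpi\big(R\hat\zeta_u+\bar\omega(RS-SR)\hat u\big)+(\mathcal A^*\hat\lambda)\hat u+o(1).$$

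*Here $\hat\lambda\perp\mathbf 1$ and $\|\hat\lambda\|\le C_p(1+\|\hat\zeta\|_\infty)$, with $C_p$ independent of the bound imposed on $\hat\zeta$.*

*Proof.* During a stationary inner run,

$$\tilde c_1=\mathrm{av}(\mathbf z)(\omega-\bar\omega)+O(e^{-t'/2})+o(1),\qquad r_\perp=(\omega-\bar\omega)\mathbf z_\perp-(F_\perp-\bar\omega\mathbf z_\perp).$$

Also $\tilde c_\perp=K_\theta^{-1}(F_\perp-\bar\omega\mathbf z_\perp)$. The vector $F_\perp$ moves by only $O_p(\beta)$, so the covariance bounds of Lemma C.1 hold throughout the run. Since $t\to\infty$, we obtain

$$\tfrac1t\mathbb A[\tilde c_1r_\perp]=\varpi\mathbf z^\circ+o(1),\qquad\tfrac1t\mathbb A[r_\perp\otimes\tilde c_\perp]=O_p(\epsilon^{-1}L^2),\qquad\mathbb E\|\tilde c\|^2=O_p(\epsilon^{-7}L^2).$$

By (5), $\mathbb A[r_1\tilde c_1]=0$ and $\mathbb A[r_1\tilde c_\perp]=-\mathbb A[\tilde c_1r_\perp]$.

According to (15), $DX_rX_{\tilde c}$ equals $(0,\tilde c_1(\mathcal A^*r)\hat u)$ plus a fixed bilinear form in $(r,\tilde c)$ of size $O_p(\epsilon^2)$. Averaging gives

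$$V/t=\varpi(0,R\hat u)+o(1)\quad\text{in }C^1.$$

Since $r$ and $\tilde c_1$ are bounded, (15) also gives

$$\epsilon^5|W|/t\le C_p\epsilon^6\sup_{t'}\mathbb E(\epsilon^{-1}+\epsilon\|\tilde c\|)^2=O_p(\epsilon L^2).$$

Finally, $\epsilon^5X_{\bar c}=(0,\bar\omega\hat vS\hat u)+o(1)$ in $C^1$. Substitution into (2) proves the formulas, apart from the multiplier.

Differentiate $\mathbf J_\theta\zeta=0$ using (14). The terms just computed have $v$-component $o(1)$, so

$$K_\theta\lambda/t=o(\epsilon^{-4})\mathbf 1+O_p(1+\|\hat\zeta\|_\infty).$$

As $\mathbf 1-\mathbf e=O_p(\epsilon^4)$, it follows that $\lambda_1/t=o(\epsilon^{-4})$ and $\epsilon^6\lambda_\perp/t=O_p(1+\|\hat\zeta\|_\infty)$. Put $\hat\lambda=(\epsilon^6\lambda_\perp/t)^\circ$. Then (15) gives $\epsilon^5X_\lambda/t=(0,(\mathcal A^*\hat\lambda)\hat u)+o(1)$. ∎

### C.4 Proof of Theorem 3.1

**Step 1: the limit path.** Along the solution of (2), define $\vartheta(\tau)=t\int_0^\tau\varpi$. Consider the maximal interval on which $\vartheta\le\vartheta_{\max}$, the state is admissible at $\vartheta$, and $\|h_0\|_{L^2}\le\eta^2$. These conditions hold initially, since $G=I$ and $\zeta=0$. On this interval $\varpi\ge\eta/2$ by (18), so we may use $\vartheta$ as time.

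Lemma C.3 and Grönwall's inequality give

$$\hat u=e^{\vartheta R}\hat u(0)+o(1),\qquad G=e^{2\vartheta R}+o(1),\qquad\hat\zeta_v=o(1).$$

They also bound $\hat\zeta$ independently of the bound imposed on it. We choose the admissibility bounds, first for $\hat u$ and then for $\hat\zeta$, strictly larger than these estimates.

Differentiating the definition of $N$ shows that it satisfies the first equation of (11) up to $o(1)$. Differentiating $\mathbf J_\theta\zeta=0$ and centering (14) gives $\mathcal AN'=o(1)$. Since $\mathcal K$ is invertible, this determines the multiplier up to $o(1)$. By Grönwall's inequality, $N$ is within $o(1)$ of the exact solution of (11) with the same $\bar\omega(\cdot)$.

The function $h_0$ vanishes on the sample, so (14) gives $h_0=Q(N)+o(1)$. Lemma B.3 then yields

$$\|h_0\|_{L^2}\le\delta+o(1)<\eta^2.$$

The velocity is bounded and admissible states are stable. The solution therefore continues until $\vartheta=\vartheta_{\max}$.

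**Step 2: the transition time.** Iteration $k=\varphi k^\star$ corresponds to $\eta t\tau=\varphi\ln\nu$. Thus

$$\frac{d\vartheta}{d\varphi}=\frac\varpi\eta\ln\nu.$$

While $\vartheta\le(1-\gamma/2)\ln\nu$, we have $\rho\le\nu^{-\gamma/2}$, and (18) gives $\varpi/\eta\le1+\gamma/2$. Hence this bound on $\vartheta$ holds for all $\varphi\le1-\gamma$.

Throughout the path, $\varpi/\eta\le C$. For $\varphi\le1+\gamma_0$, it follows that

$$\vartheta\le(1+2C\gamma_0)\ln\nu<\vartheta_{\max},$$

provided $\gamma_0$ is small compared with $\gamma_1$.

For $\varphi\ge1+\gamma$, the lower bound in (18) gives $\vartheta\ge(1+\gamma/2)\ln\nu$. Hence $1-\rho\le\nu^{-\gamma/2}$.

**Step 3: conclusion.** Apply part 2 of Theorem 2.2 and Lemma C.2. The pair $(\omega_\rho,\omega_\rho(1+\rho\chi/2))$ equals $(1,1)$ at $\rho=0$ and $(\omega^\star,h^\star_{\omega^\star})$ at $\rho=1$. This proves all three bounds. For each $p$ there are finitely many possible datasets, so $\epsilon_p$ can be chosen independently of the data. ∎

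### C.5 Proof of Proposition 3.2

At infinite width, a cold start with inner time $t'\ge t$ returns $\omega\hat\psi$, where $\hat\psi$ interpolates $(I-e^{-t'K_{\rm id}})\mathbf z$. By (16) and Lemma B.2 at $\vartheta=0$, we have $\|\hat\psi-1\|_{L^2}\le\delta+o(1)$. Consequently,

$$\mathbb E|\omega_{k+1}-1|^2\le(1-\eta)\mathbb E|\omega_k-1|^2+C\eta^2,$$

which proves part 1.

The stability proof in Lemma C.1 and the first claim of Lemma C.2 apply unchanged to exact hypergradients. By Corollary 2.3, the limit state stays at $s_0$, where $\rho=1/(\nu+1)$. This proves part 2.

Part 3 is the standard dimension argument [19]. Let $P$ be the orthogonal projection onto the stated span. The $\binom p2$ functions $x_ix_j$ are orthonormal, so $\sum_{i<j}\|P(x_ix_j)\|_{L^2}^2\le n+1$. For all but $\frac43(n+1)$ pairs, $\|P\chi\|_{L^2}^2\le\frac34$. For those pairs,

$$\|h-\omega\psi\|_{L^2}\ge\tfrac\omega2\|(I-P)\chi\|_{L^2}\ge\omega/4.\qquad∎$$
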